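# The Exact Range of Field-Independent Linear Index Codes of Rate $D+1$ for Symmetric Neighboring Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single unicast index coding problem with symmetric neighboring interference (SNI-SUICP), $K$ messages are arranged in a cycle, and each receiver knows all except its own message, the $D$ after it and the $U$ before it. Every index code has rate at least $D+1$. Vaddi and Rajan attained this rate for $U\le\gcd(K,D+1)-1$ with one encoding matrix that works over every field. We determine how far this result extends when vector linear codes of any finite dimension are allowed. For all $K\ge D+2$ we give an explicit threshold $U^*(K,D)$. If $U\le U^*$, one integer matrix attains rate $D+1$ over every field, so the capacity is $1/(D+1)$. If $U>U^*$, no linear code attains rate $D+1$ in characteristic zero, and in characteristic $p>D$ the dimension of any such code is a multiple of $p$. When also $K(U+1)<(D+1)(K-D-1)$, such codes exist in every positive characteristic, and their least dimension lies between $p$ and $Kp$ for all large $p$.

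## I. Introduction and Background

In index coding, introduced by Birk and Kol [1], a transmitter broadcasts over a noiseless channel to receivers that already know some of its messages. A single unicast index coding problem (SUICP) has messages $x_0,\dots,x_{K-1}$ and receivers $R_0,\dots,R_{K-1}$, where $R_k$ wants $x_k$. The rate of a code is the length of the broadcast divided by the length of one message. The capacity $C$ is the reciprocal of the infimum of the rates of all codes, linear or not.

In the $(K,D,U)$ SNI-SUICP, receiver $R_k$ knows every message except $x_k$ and its interference

$$\mathcal I_k=\{x_{k-U},\dots,x_{k-1}\}\cup\{x_{k+1},\dots,x_{k+D}\}.$$

Message subscripts are read modulo $K$. We assume $0\le D\le K-2$, $U\ge0$ and $U+D<K$. The problem arises in topological interference management, where codes over the complex field are also used [2].

Maleki, Cadambe and Jafar [3] proved the outer bound

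$$C\le\frac1{D+1}\tag{1}$$

and showed that it is the limiting capacity as $K\to\infty$ for $U\le D$. Blasiak, Kleinberg and Lubetzky [4] found $C=\lfloor K/2\rfloor/K$ for $U=D=1$.

A $t$-dimensional linear code over a field $\mathbb F$ has messages $x_k\in\mathbb F^t$ and broadcasts $\sum_kx_k\mathbf L_k$. We call it **tight** if its rate is exactly $D+1$, so that each $\mathbf L_k$ has size $t\times t(D+1)$. Receiver $R_k$ can decode if and only if some matrix $\mathbf W_k$ satisfies

$$\mathbf L_k\mathbf W_k=\mathbf I_t,\qquad \mathbf L_j\mathbf W_k=\mathbf 0\quad\text{for }x_j\in\mathcal I_k.\tag{2}$$

We also take (2) as the definition of a code over $\mathbb Z$. Such a code works over every field, with the same encoder and decoders.

Vaddi and Rajan [5] showed that their adjacent independent row (AIR) matrices give scalar tight codes over every field when

$$U\le\gcd(K,D+1)-1.\tag{3}$$

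They later constructed field-independent vector and scalar codes for general parameters [6], [7]. Those constructions have rate $D+1$ only when (3) holds. In particular, for prime $K$ they meet (1) only when $U=0$.

### A. Contributions

We replace (3) by a necessary and sufficient condition, $U\le U^*(K,D)$.

- For $U\le U^*$ we prove that a tight vector code exists over $\mathbb Z$ (Theorem 1). Whatever the gcd, $U^*+1\ge\lfloor\frac49\min(D+1,K-D-1)\rfloor$.
- For $U>U^*$ we prove that no tight code exists in characteristic zero. In characteristic $p>D$, every tight code has dimension divisible by $p$ (Theorem 2).
- If $K(U+1)<(D+1)(K-D-1)$, we show that this lower bound on the dimension is sharp within a factor $K$ for all large $p$ (Theorem 3).

Our converse concerns linear codes of rate exactly $D+1$. It is not an outer bound on capacity, as Theorem 3 shows.

The proofs draw on the following earlier work. For $t=1$ and $U=0$, the factorization in Lemma 3 is the combinatorial Gale transform [8], in the form given by Krichever [9]. Lemma 6 adapts the construction of periodic difference operators from algebraic curves [10].

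The closest earlier results concern blow-ups of toric surfaces. The hypothesis of Lemma 4 is a version of the EMU condition of Ebina, Matsuura and Uchisawa. In characteristic zero, this condition was shown to be sufficient [11] and necessary [12] for finite generation of certain Cox rings, under an assumption that here reads $K(U+1)<(D+1)(K-D-1)$. Inagawa and Kurano [12] also classify the cases in which it fails. Our converse is a separate residue argument that does not need this assumption and holds in every characteristic. The use of Frobenius powers in Theorem 3 follows an idea of Cutkosky [13].

Interactions between dimension and characteristic were previously known for networks and matroids built for that purpose [14], [15].

Section II defines $U^*$ and states the lemmas. Section III gives the theorems and examples, and Section IV lists open questions. The lemmas are proved in the appendices. We write $[i:j]$ for the set of integers from $i$ to $j$.

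## II. The Threshold, Periodic Matrices and Admissible Polynomials

Throughout, let

$$a=D+1,\qquad b=U+1,\qquad n=\min(a,K-a),\qquad n'=K-n,$$

$$g=\gcd(K,a),\qquad \ell=\lfloor K/n\rfloor\ge2.$$

AIR matrices are governed by the Euclidean algorithm. The threshold is governed instead by the recursions

$$\begin{aligned}
\lambda_{-1}&=n', & \lambda_0&=n, & \lambda_{s+1}&=\ell\lambda_s-\lambda_{s-1},\\
f_0&=0, & f_1&=1, & f_{s+1}&=\ell f_s-f_{s-1}.
\end{aligned}\tag{4}$$

**Definition 1.** The type of $(K,D)$ and the number $\rho$ are as follows.

- *Type I:* $n\mid K$. Put $\rho=\ell$.
- *Type II:* $n\nmid K$ and $K^2\le(\ell+2)(nn'+g^2)$. Put $\rho=\ell+2$.
- *Type III:* $n\nmid K$ and $K^2>(\ell+2)(nn'+g^2)$. Put $\rho=\ell+2+1/f_r$, where $r$ is the least index with $\lambda_r\le0$.

The threshold is

$$U^*(K,D)=\left\lfloor\frac K\rho\right\rfloor-1.$$

**Lemma 1.** In Type III the index $r$ exists, and $r\ge2$, $\lambda_r<0$ and $0<|\lambda_{r-1}+\lambda_r|<n$.

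**Lemma 2.** Every integer $j\ge1$ with $j\rho<K/g$ satisfies

$$\lfloor j\rho\rfloor\ge\lfloor jK/n\rfloor+\lfloor jK/n'\rfloor+1.$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

A *periodic matrix* is a $\mathbb Z\times\mathbb Z$ array of $t\times t$ blocks with $\mathbf Y_{j+K,k+K}=\mathbf Y_{j,k}$. It has *band* $[b:c]$ if $\mathbf Y_{j,k}=\mathbf0$ unless $k-j\in[b:c]$. Let $\mathbf S$ have identity blocks in positions $(j,j+K)$ and zeros elsewhere. It commutes with every periodic matrix.

**Lemma 3.** Let $R$ be $\mathbb Z$ or a field. A $t$-dimensional tight code over $R$ exists if and only if there are periodic matrices $\mathbf Y,\mathbf Z$ over $R$, with bands $[b:n]$ and $[b:n']$, such that

$$(\mathbf I-\mathbf Y)(\mathbf I-\mathbf Z)=\mathbf I-\mathbf S.\tag{5}$$

In that case $\mathbf Y$ and $\mathbf Z$ commute, and $b\le n$.

*Proof.* See Appendix B. ∎

We shall solve (5) using polynomials in two variables. Assume $b\le n$. For positive integers $m,u$ with $m/u=K/n$, put

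$$\Delta_m=\{(i,j)\in\mathbb Z_{\ge0}^2:\ in+jK\le mn,\ \ ib+jK\ge mb\}.$$

For $j\in[0:u]$, row $j$ of $\Delta_m$ consists of the points with

$$\max(0,\,m-\lfloor jK/b\rfloor)\le i\le m-\lceil jK/n\rceil.\tag{6}$$

Row $0$ is the single point $(m,0)$, and row $u$ is the single point $(0,u)$. We identify $(i,j)$ with the monomial $y^i\mu^j$ and write $\mathfrak p$ for the ideal $(y-1,\mu-1)$ of $R[y,\mu]$.

**Definition 2.** A polynomial $Q\in R[y,\mu]$ is *admissible of degree $m$* if it is supported on $\Delta_m$, its coefficient of $y^m$ is $1$, and $Q\in\mathfrak p^u$.

For such a polynomial, $Q(1,\mu)$ has degree at most $u$, has constant term $1$, and is divisible by $(\mu-1)^u$. Hence

$$Q(1,\mu)=(1-\mu)^u.\tag{7}$$

**Lemma 4.** Let $R$ be $\mathbb Z$ or a field, and let $s_0\in[0:u]$. Suppose that

$$\lfloor jK/b\rfloor-\lceil jK/n\rceil\ge s\tag{8}$$

for all integers $j\ge1$ and $s$ with $jK/b<m$ and $s_0\le s<jK/n'$. Then every multiple of $(y-1)^{s_0}$ in $R[y,\mu]$ is congruent modulo $\mathfrak p^u$ to a polynomial supported on rows $1,\dots,u$ of $\Delta_m$.

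**Lemma 5.** Over a field, every nonconstant factor of an admissible polynomial is admissible, up to a scalar multiple.

**Lemma 6.** Let $Q$ be admissible of degree $m$ over $R$.

1. If $R$ is an algebraically closed field and $Q$ is irreducible, then an $m$-dimensional tight code exists over $R$.
2. If $R=\mathbb Z$ and $Q$ is irreducible over $\overline{\mathbb F}_p$ for every prime $p$, then a tight code exists over $\mathbb Z$.

*Proof of Lemmas 4–6.* See Appendix C. ∎

The converse rests on the following obstruction.

**Lemma 7.** Let $N\ge3$ and $r\ge1$ be integers, with $r=1$ if $N=3$. Form the sequences (4) with $N-2$ in place of $\ell$. Suppose that

$$\lambda_0,\dots,\lambda_{r-1}>0>\lambda_r\qquad\text{and}\qquad \frac Kb<N+\frac1{f_r}.$$

If a $t$-dimensional tight code exists over a field $\mathbb F$, then $t(\lambda_{r-1}+\lambda_r)=0$ in $\mathbb F$.

*Proof.* See Appendix D. ∎

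## III. Tight Index Codes for SNI-SUICP

**Theorem 1.** If $U\le U^*(K,D)$, the $(K,D,U)$ SNI-SUICP has a tight code of some finite dimension over $\mathbb Z$, and hence over every field. Its capacity is $1/(D+1)$.

*Proof.* The hypothesis says that $K/b\ge\rho$. Since $\rho\ge K/n$, it implies $b\le n$. Take $m=K/g$ and $u=n/g$.

If $jK/b<m$ and $s<jK/n'$, Lemma 2 gives

$$\lfloor jK/b\rfloor\ge\lfloor j\rho\rfloor\ge\lceil jK/n\rceil+s.$$

Thus Lemma 4 applies over $\mathbb Z$ with $s_0=0$. It gives a polynomial $P\equiv y^m\pmod{\mathfrak p^u}$ supported on rows $1,\dots,u$. Then $Q=y^m-P$ is admissible.

The degree of every admissible polynomial is a multiple of $K/g$. By Lemma 5, $Q$ is therefore irreducible over every field. Lemma 6 gives a tight code over $\mathbb Z$. Its reduction modulo $2$ meets (1). ∎

**Theorem 2.** Let $U>U^*(K,D)$. In Type I there is no tight code over any field. In Types II and III, put

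$$e=\begin{cases}(\ell+1)n-K,& K/b<\ell+2,\\ \lambda_{r-1}+\lambda_r,&K/b\ge\ell+2.\end{cases}$$

Then $0<|e|<n$, and every $t$-dimensional tight code over a field $\mathbb F$ satisfies $te=0$ in $\mathbb F$.

In particular, there is no tight code in characteristic zero. In characteristic $p>D$, the dimension of every tight code is a multiple of $p$.

*Proof.* We have $K/b<\rho$. In Type I this means $b>n$, which Lemma 3 excludes.

Suppose $n\nmid K$ and $K/b<\ell+2$. Apply Lemma 7 with $N=\ell+1$ and $r=1$. Its sequence has $\lambda_1=\ell n-K<0$, and $\lambda_0+\lambda_1=(\ell+1)n-K$ lies strictly between $0$ and $n$.

In the remaining case, $\ell+2\le K/b<\rho$, so the type is III. Apply Lemmas 1 and 7 with $N=\ell+2$.

The final statements follow from $0<|e|<n\le D+1$. ∎

**Corollary 1.** For the $(K,D,U)$ SNI-SUICP the following are equivalent.

1. $U\le U^*(K,D)$.
2. A tight code exists over $\mathbb Z$.
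3. A tight code exists over some field of characteristic zero.
4. For some fixed $t$, tight codes of dimension $t$ exist in infinitely many characteristics.

*Proof.* Theorem 1 shows that 1 implies 2, which implies 3 and 4. By Theorem 2, each of 3 and 4 implies 1. ∎

**Theorem 3.** Suppose $K(U+1)<(D+1)(K-D-1)$. Let $p$ be a prime and $T\ge n^2$ a power of $p$. Then a tight code of dimension at most $KT$ exists over some finite field of characteristic $p$.

If also $U>U^*(K,D)$ and $p\ge n^2$, the least dimension of a tight code over fields of characteristic $p$ lies between $p$ and $Kp$.

*Proof.* The hypothesis is $Kb<nn'$. It implies $b<n$ and

$$\frac Kb-\frac Kn\ge\frac K{n'}\left(1+\frac1{bn}\right)>1.\tag{9}$$

Hence the polynomial

$$Q_0=\sum_{j=0}^n(-1)^j\binom nj\,y^{K-\lceil jK/n\rceil}\mu^j\in\mathbb F_p[y,\mu]$$

is supported on $\Delta_K$, and $Q_0^T$ is supported on $\Delta_{KT}$. Since $Q_0(1,\mu)=(1-\mu)^n$, the polynomial

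$$Q_0^T-(1-\mu)^{nT}=\big(Q_0-Q_0(1,\mu)\big)^T\tag{10}$$

is a multiple of $(y-1)^T$.

If $T\le s<jK/n'$, then (9) and $T>bn$ give $jK/b-jK/n>s+1$, which implies (8). Apply Lemma 4 with $m=KT$ and $s_0=T$. It gives a polynomial $P$, supported on rows $1,\dots,nT$, that is congruent to (10) modulo $\mathfrak p^{nT}$. Thus $Q_0^T-P$ is admissible.

Apply Lemmas 5 and 6 to one of its irreducible factors over $\overline{\mathbb F}_p$. The resulting code has dimension at most $KT$, and its entries lie in a finite field. The last statement follows by taking $T=p$ and using $0<|e|<n\le p$ in Theorem 2. ∎

**Remark 1.** Since $\rho\le\ell+5/2$ and $\ell\ge2$, we always have $U^*+1\ge\lfloor4n/9\rfloor$. If $K\ge2(D+1)$ and $D+1$ does not divide $K$, then $K/n+1<\rho<K/n+5/2$. This gives

$$\frac{(D+1)^2}{K+D+1}<D-U^*\le\left\lceil\frac{5(D+1)^2}{2K}\right\rceil.$$

**Example 1.** Table I compares $U^*$ with (3). Its first three rows cover the four examples of [5]. For $(K,D,U)=(13,4,1)$ and $(71,15,10)$, the codes of [6] have rates $5.2$ and $17.75$. Theorem 1 gives the optimal rates $5$ and $16$ over every field.

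*Table I. The gcd condition and the exact threshold.*

| $K$ | $D$ | Type | $\rho$ | $\gcd(K,D+1)-1$ | $U^*$ |
|---|---|---|---|---|---|
| 12 | 7 | I | 3 | 3 | 3 |
| 33 | 20 | III | 9/2 | 2 | 6 |
| 432 | 175 or 255 | III | 13/3 | 15 | 98 |
| 13 | 4 | III | 9/2 | 0 | 1 |
| 71 | 15 | II | 6 | 0 | 10 |

**Example 2.** Let $(K,D,U)=(8,2,1)$, for which $U^*=1$. Let $\zeta^2=\zeta-1$, and take $\mathbf L_0,\dots,\mathbf L_7$ to be the transposes of the columns of

$$\begin{bmatrix}1&0&0&1&1&1&1-\zeta&0\\0&1&0&0&1&1&1&1\\0&0&1&1&1&\zeta&0&\zeta\end{bmatrix}.$$

These are the points of the Möbius–Kantor configuration. Any three cyclically adjacent columns have a unit determinant in $\mathbb Z[\zeta]$, and columns $k-1,k+1,k+2$ are dependent. So (2) holds over $\mathbb Z[\zeta]$. Replacing $\zeta$ by its $2\times2$ companion matrix gives a two-dimensional tight code over $\mathbb Z$.

This problem has no scalar binary tight code, so vector codes cannot be avoided in Theorem 1. By Appendix B, any three adjacent rows of such a code would be independent, and $\mathbf L_{k+3}=\mathbf L_k+c_k\mathbf L_{k+2}$ for some $c_k\in\mathbb F_2$.

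- If all $c_k=1$, the rows have periods $7$ and $8$, so they are all equal.
- If, say, $c_0=0$, then $\mathbf L_3=\mathbf L_0$ and $\mathbf L_6\in\langle\mathbf L_0,\mathbf L_5\rangle\subseteq\langle\mathbf L_7,\mathbf L_0\rangle$.

Both conclusions contradict the independence of adjacent rows.

**Example 3.** Let $(K,D,U)=(17,3,2)$. Here $U^*=1$, $e=3$ and $Kb=51<52=nn'$. By Theorem 3 the capacity is $1/4$, and linear codes attain it in every positive characteristic. In characteristic $p\ne3$ their dimension must be a multiple of $p$. No real or complex linear code has rate $4$.

**Example 4.** The factor $e$ in Theorem 2 cannot be dropped. For $(K,D,U)=(7,2,1)$ we have $U^*=0$ and $e=2$. Let $\gamma\in\mathbb F_8$ satisfy $\gamma^3+\gamma^2=1$. The rows $\mathbf L_k=\gamma^k$, read as vectors in $\mathbb F_2^3$, form a scalar binary tight code.

## IV. Discussion

We have found all parameters for which an SNI-SUICP has a field-independent vector linear code of rate $D+1$. The following questions are not settled here.

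- The proof of Theorem 1 uses an existence theorem for algebraic units and gives no bound on the dimension. What is the least dimension of an integer tight code, and when is it $1$?
- For $U>U^*$, can nonlinear codes of rate $D+1$ and a fixed block length exist over every alphabet?

## Appendix A

### Proof of Lemma 1

Put $q=K^2-(\ell+2)nn'=n^2+n'^2-\ell nn'$. Induction on $s\ge0$ using (4) gives $\gcd(\lambda_{s-1},\lambda_s)=g$ and

$$q=\lambda_{s-1}^2+\lambda_s^2-\ell\lambda_{s-1}\lambda_s=\lambda_s^2-\lambda_{s-1}\lambda_{s+1}.$$

In Type III, $q>(\ell+2)g^2$. Also $0<\lambda_1=(\ell+1)n-K<\lambda_0$.

If $0<\lambda_s<\lambda_{s-1}$, then $\lambda_{s+1}<\lambda_s^2/\lambda_{s-1}<\lambda_s$. So the sequence decreases strictly while it is positive. Hence $r$ exists and $r\ge2$.

If $\lambda_r=0$, then $q=g^2$. If $\lambda_r=-\lambda_{r-1}$, then $q=(\ell+2)g^2$. Both are excluded. Finally,

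$$-n\le-\lambda_{r-2}<\lambda_r<\lambda_{r-1}+\lambda_r<\lambda_{r-1}<n.\qquad∎$$

### Proof of Lemma 2

In Type I, $\rho=K/g$, so there is no such $j$. In the other types put

$$\alpha=n'/n>1,\qquad i=\lfloor j/\alpha\rfloor,\qquad i'=\lfloor j\alpha\rfloor.$$

Then $\lfloor jK/n\rfloor+\lfloor jK/n'\rfloor=2j+i+i'$.

**Case (i): Type II.** We must show $i+i'<\ell j$. The integers $u=n/g$ and $u'=n'/g$ are coprime, and $j<K/(g(\ell+2))<u<u'$. So neither $j\alpha$ nor $j/\alpha$ is an integer, and

$$i+i'\le\frac{ju-1}{u'}+\frac{ju'-1}{u}=\ell j+\frac{jq/g^2-K/g}{uu'}.$$

The last numerator is negative, since $jq/g^2\le j(\ell+2)<K/g$.

**Case (ii): Type III.** We must show

$$i+i'-\ell j\le\lfloor j/f_r\rfloor-1.\tag{11}$$

The sequence $f_s$ is strictly increasing. Induction gives $f_s^2-f_{s-1}f_{s+1}=1$ and $\lambda_s=f_{s+1}n-f_sn'$. From $\lambda_r<0<\lambda_{r-1}$ we obtain

$$f_{r+1}/f_r<\alpha<f_r/f_{r-1}.$$

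Hence $f_{r+1}i\le f_rj-1$ and $f_{r-1}i'\le f_rj-1$. Put

$$\theta=\frac1{f_{r-1}}+\frac1{f_{r+1}}=\frac{\ell f_r}{f_r^2-1}.$$

Then

$$i+i'-\ell j\le\theta(f_rj-1)-\ell j=\theta\,(j/f_r-1).$$

If $r\ge3$, then $0<\theta<1$. The right side is negative for $j<f_r$, and is at most $j/f_r-1$ otherwise. The left side is an integer, so (11) follows.

If $r=2$, then $f_r=\ell$ and $\alpha<\ell$. Write $i'=\ell j-c$ with $c\ge1$. If (11) fails, then $i\ge\lfloor j/\ell\rfloor+c$, so $\ell i\ge j+c$. Since $i<j$,

$$ii'=\ell ij-ci\ge j^2+c(j-i)>j^2.$$

This contradicts $ii'\le(j/\alpha)(j\alpha)=j^2$. ∎

## Appendix B

### Proof of Lemma 3

The matrix $\mathbf I-\mathbf Y$ is invertible in the ring of upper triangular periodic matrices, and $\mathbf S$ is central. So (5) forces $\mathbf Y$ and $\mathbf Z$ to commute. If $b>n$, then $\mathbf Y=\mathbf0$ and $\mathbf Z=\mathbf S$, which is impossible because $n'<K$.

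Since the factors commute, it suffices to prove the equivalence with bands $[b:a]$ for $\mathbf Y$ and $[b:K-a]$ for $\mathbf Z$.

**From a code to (5).** Extend $\mathbf L_k$ and $\mathbf W_k$ periodically to $k\in\mathbb Z$. On any $a$ consecutive indices, the block matrix $(\mathbf L_j\mathbf W_k)$ is upper triangular with identity diagonal. So any $a$ consecutive matrices $\mathbf L_j$ stack to an invertible matrix. There are therefore unique blocks with

$$\mathbf L_j=\sum_{s=1}^a\mathbf Y_{j,j+s}\mathbf L_{j+s}.\tag{12}$$

Multiply (12) by $\mathbf W_{j+1},\mathbf W_{j+2},\dots$ in turn. By (2), $\mathbf Y_{j,j+s}=\mathbf0$ for $s<b$. Thus $\mathbf Y$ is periodic with band $[b:a]$.

Put $\boldsymbol\Gamma_{j,k}=\mathbf L_j\mathbf W_k$ for $k\ge j$, and $\boldsymbol\Gamma_{j,k}=\mathbf0$ for $k<j$. Since $\mathbf L_j\mathbf W_k=\mathbf0$ for $0<j-k<a$, equation (12) gives $(\mathbf I-\mathbf Y)\boldsymbol\Gamma=\mathbf I$.

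The $(j,k)$ block of $\boldsymbol\Gamma(\mathbf I-\mathbf S)$ is $\mathbf L_j\mathbf W_k$ when $0\le k-j<K$, and is zero otherwise. By (2), this matrix equals $\mathbf I-\mathbf Z$ for some $\mathbf Z$ with band $[b:K-a]$. This proves (5).

**From (5) to a code.** Let $\mathbf B=(\mathbf I-\mathbf Z)\sum_{h\in\mathbb Z}\mathbf S^h$. The block $\mathbf B_{j,k}$ depends only on $j$ and $k$ modulo $K$. It is $\mathbf I_t$ when $j=k$ and is zero when $x_j\in\mathcal I_k$.

By (5), $(\mathbf I-\mathbf Y)\mathbf B=\mathbf0$. So each block row of $\mathbf B$ is a combination over $R$ of the next $a$ block rows. By downward induction and periodicity, every block row $j$ equals some matrix $\mathbf L_j$ times the stack of block rows $0,\dots,a-1$. Let $\mathbf W_k$ be block column $k$ of this stack. Then $\mathbf L_j\mathbf W_k=\mathbf B_{j,k}$, which gives (2). ∎

## Appendix C

### Proof of Lemma 4

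We prove the conclusion for multiples of $(y-1)^s$ by descending induction on $s$. It is trivial for $s=u$. For $s_0\le s<u$, consider

$$J=\big[\lfloor sn'/K\rfloor+1\ :\ u-\lceil sn/K\rceil\big].$$

This is a set of $u-s$ consecutive integers in $[1:u]$.

For $j\in J$, the upper end of (6) is $\lfloor(u-j)K/n\rfloor\ge s$. If the lower end is not $0$, then $jK/b<m$, and (8) applies because $s<jK/n'$. In either case row $j$ has at least $s+1$ points. Let $i_j$ be the lower end of (6). Then $(y-1)^sy^{i_j}\mu^j$ is supported on row $j$.

Now let $P\in R[y,\mu]$. The powers $\mu^j$ with $j\in J$ form a basis of $R[\mu]/(\mu-1)^{u-s}$, because $\mu$ is a unit there. Choose $c_j\in R$ with $P(1,\mu)\equiv\sum_{j\in J}c_j\mu^j$ in this ring. Then

$$(y-1)^s\Big(P-\sum_{j\in J}c_jy^{i_j}\mu^j\Big)\in\mathfrak p^u+\big((y-1)^{s+1}\big),$$

and the induction hypothesis finishes the proof. ∎

### Proof of Lemma 5

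Let $Q=Q_1Q_2$ with both factors nonconstant. As $Q$ is monic in $y$, we may take $Q_h$ monic in $y$ of degree $m_h\ge1$, where $m_1+m_2=m$.

The maximum of $in+jK$ over the support is additive under multiplication. It equals $mn$ for $Q$ and is at least $m_hn$ for $Q_h$, so it equals $m_hn$. Likewise the minimum of $ib+jK$ over the support of $Q_h$ equals $m_hb$. Thus the support of $Q_h$ satisfies the inequalities defining $\Delta_{m_h}$.

Let $u_h$ be the order of vanishing of $Q_h$ at $(1,1)$. By (7), $Q_h(1,\mu)\ne0$, so $u_h\le\deg_\mu Q_h\le m_hn/K$. Since $u_1+u_2\ge u=mn/K$, we get $u_h=m_hn/K$. Hence $Q_h$ is admissible. ∎

### Proof of Lemma 6

We use the following theorem of Skolem [16]: *a polynomial in several variables with integer coefficients of greatest common divisor $1$ takes a unit value at some tuple of algebraic integers.*

The matrices $\mathbf Y$ and $\mathbf Z$ will describe multiplication by two functions on a curve. One filtration will control the upper ends of their bands, and a second will control the lower ends.

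**Step 1: The curve.** Substitute $\mu=y+z-yz$, so that

$$(1-y)(1-z)=1-\mu.\tag{13}$$

Since $Q\in\mathfrak p^u$, we can write $Q=(1-y)^u\tilde Q$ with $\tilde Q\in R[y,z]$. Give $y$ weight $n$ and $z$ weight $n'$. The highest weight part of $\mu$ is $-yz$, of weight $K$. By (7), the coefficient of $\mu^u$ in $Q$ is $(-1)^u$. It follows that the highest weight part of $\tilde Q$ has weight $un'=(m-u)n$ and the form

$$(-1)^u\,(y^{m-u}+\dots+z^u).$$

Let $A=R[y,z]/(\tilde Q)$. It is free over $R[y]$ with basis $1,z,\dots,z^{u-1}$. By (13), the rings $A$ and $R[y,\mu]/(Q)$ become equal when $1-y$ is inverted.

**Step 2: Two filtrations.** Let $F_k\subset A$ be the span of the monomials in $y,z$ of weight less than $k$. Division by $\tilde Q$ does not increase weight. So the monomials $y^iz^j$ with $j<u$ and weight less than $k$ form a basis of $F_k$.

Let $k\ge un'$. This basis shows that multiplication by $y$ maps $F_{k+1}/F_k$ bijectively onto $F_{k+n+1}/F_{k+n}$. The basis with $i<m-u$ gives the same statement for $z$ and $n'$. Hence

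$$\mu:F_{k+1}/F_k\longrightarrow F_{k+K+1}/F_{k+K}\quad\text{is bijective.}\tag{14}$$

In this range, any $n$ consecutive quotients $F_{k+1}/F_k$ have total rank $u$. Their ranks have period $K$ by (14). So any $K$ consecutive quotients have total rank $uK/n=m$.

Let $G_k$ be the ideal of $A$ generated by the monomials $y^i\mu^j$ with $ib+jK\ge k$. Since $z=\mu-y(1-z)$,

$$yG_k\subseteq G_{k+b},\qquad zG_k\subseteq G_{k+b},\qquad\mu G_k\subseteq G_{k+K}.\tag{15}$$

Modulo these monomials $y$ is nilpotent, so $1-y$ is a unit. We may therefore compute $A/G_k$ as a quotient of $R[y,\mu]/(Q)$. Division by $Q$ as a polynomial in $y$ does not decrease $ib+jK$. Thus $A/G_k$ is free, with basis the monomials $y^i\mu^j$ satisfying $i<m$ and $ib+jK<k$. For $k\ge mb$, its rank increases by $m$ when $k$ increases by $K$.

**Step 3: Equalizing the ranks.** In $M=A^K$, put

$$\mathcal F_k=\bigoplus_{\sigma=0}^{K-1}F_{k+h+\sigma},\qquad\mathcal G_k=\bigoplus_{\sigma=0}^{K-1}G_{k+mb+\sigma}.$$

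Choose $h\ge un'$ so large that $\mathcal F_0+\mathcal G_{2K}=M$. Then $\mathcal F_k+\mathcal G_k=M$ for all $k\in[0:2K]$.

By Step 2, the ranks of $\mathcal F_k$ and $M/\mathcal G_k$ both increase by $m$ when $k$ increases by $1$. The module $C_k=\mathcal F_k\cap\mathcal G_k$ is the kernel of the surjection $\mathcal F_k\to M/\mathcal G_k$ of free modules. Hence $C_k$ is free, of a rank $c$ independent of $k\in[0:2K]$. It is a direct summand of $\mathcal F_k$, and so of $M$.

**Step 4: Removing the intersections.** Introduce variables $y_i,z_i,\xi_{i,\sigma}$ for $i\in[1:c]$ and $\sigma\in[0:K-1]$. Let

$$B=R[y_i,z_i,\xi_{i,\sigma}]\big/\big(\tilde Q(y_i,z_i):i\in[1:c]\big).$$

Define $\Phi:M\to B^c$ by $\Phi(w)_i=\sum_\sigma\xi_{i,\sigma}w_\sigma(y_i,z_i)$. Let $\delta_k\in B$ be the determinant of $\Phi$ on a basis of $C_k$, and put $\delta=\prod_{k=0}^{2K}\delta_k$.

Let $\mathbb F$ be $R$ in part 1 and any $\overline{\mathbb F}_p$ in part 2. By Step 1, $A\otimes\mathbb F$ embeds in a localization of the domain $\mathbb F[y,\mu]/(Q)$, so it is a domain. Since $\mathbb F$ is algebraically closed, $B\otimes\mathbb F$ is a domain too.

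The space $C_k\otimes\mathbb F$ embeds in $M\otimes\mathbb F$. Each of its nonzero elements has a component that is nonzero at some point of the curve $\tilde Q=0$. Evaluations of components at points therefore span its dual, and some $c$ of them form a basis. Thus each $\delta_k$, and hence $\delta$, is nonzero in $B\otimes\mathbb F$.

We claim that there is an $R$-algebra homomorphism $\pi:B\to R'$, with $R'$ nonzero and free of finite rank over $R$, such that $\pi(\delta)$ is a unit.

- In part 1, the Nullstellensatz gives $\pi$ with $R'=R$.
- In part 2, $B$ is free of finite rank over $\mathbb Z[y_i,\xi_{i,\sigma}]$. Let $\nu$ be the determinant of multiplication by $\delta$ over that ring. This multiplication is injective modulo every prime, so $\nu$ is nonzero modulo every prime. Skolem's theorem gives algebraic integers $y_i,\xi_{i,\sigma}$ at which $\nu$ is a unit. Choose roots $z_i$ of $\tilde Q(y_i,z)$, which are also algebraic integers. Let $R'$ be the ring of integers of the number field generated by all these values. As $\delta$ divides $\nu$ in $B$ by the Cayley–Hamilton theorem, $\pi(\delta)$ is a unit.

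Extend scalars to $R'$. The kernel of $\pi\Phi:M\to R'^c$ is closed under multiplication by $y$ and $z$. Put $\mathcal H_k=\mathcal G_k\cap\ker(\pi\Phi)$. These modules decrease with $k$ and satisfy the inclusions (15). Since $\pi\Phi$ is bijective on $C_k$, we have $\mathcal G_k=C_k\oplus\mathcal H_k$. Therefore

$$M=\mathcal F_k\oplus\mathcal H_k\qquad\text{for }k\in[0:2K].\tag{16}$$

**Step 5: The factorization.** For $0\le k<2K$, let $V_k=\mathcal H_k\cap\mathcal F_{k+1}$. By (16), $\mathcal H_k\cap\mathcal F_{k'+1}$ maps isomorphically onto $\mathcal F_{k'+1}/\mathcal F_k$ for $k\le k'<2K$. Consequently,

$$V_k\cong\mathcal F_{k+1}/\mathcal F_k,\qquad\mathcal H_k\cap\mathcal F_{k'+1}=V_k\oplus\dots\oplus V_{k'}.\tag{17}$$

Each $V_k$ is free over $R$ of rank $t=m\operatorname{rank}_RR'$. For $k<K$, (14) and (15) show that $\mu V_k=V_{k+K}$.

For $k\in[0:K-1]$, let the column $\psi_k$ list an $R$-basis of $V_k$. Extend by $\psi_{k+K}=\mu\psi_k$ to all $k\ge0$. For $k<K$ we have $yV_k\subseteq\mathcal H_{k+b}\cap\mathcal F_{k+n+1}$, and similarly for $z$ and $n'$. By (17), there are blocks over $R$ with

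$$y\psi_k=\sum_{s=b}^{n}\mathbf Y_{k,k+s}\psi_{k+s},\qquad z\psi_k=\sum_{s=b}^{n'}\mathbf Z_{k,k+s}\psi_{k+s}.$$

Multiplication by $\mu$ extends these relations to all $k\ge0$, with periodic blocks.

By (13), $(1-y)(1-z)\psi_k=\psi_k-\psi_{k+K}$. For $k<K$, the expansion of this identity involves only $\psi_0,\dots,\psi_{2K-1}$, whose entries are linearly independent over $R$. Comparing coefficients gives (5), and Lemma 3 gives the code. ∎

## Appendix D

### Proof of Lemma 7

We may assume that $\mathbb F$ is algebraically closed. Put $e=\lambda_{r-1}+\lambda_r$. The hypothesis on $N$ ensures that $f_1,\dots,f_r>0$.

We use the following standard facts about a function field in one variable over $\mathbb F$. They hold in every characteristic; for those on residues, see [17]. Places are identified with normalized valuations $v$.

- The residues of a differential sum to zero.
- For $w\ne0$, the differential $dw/w$ has at most a simple pole at $v$, with residue $v(w)$.
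- If $P$ is a polynomial over $\mathbb F$, then $P(w)\,dw$ has residue zero at every place.
- For nonconstant $w$, the pole orders of $w$ sum to the degree of the function field over $\mathbb F(w)$.

**The function field.** Take $\mathbf Y,\mathbf Z$ from Lemma 3, and let $\mu$ be an indeterminate. On sequences of $t$-vectors satisfying $\psi_{k+K}=\mu\psi_k$, the matrix $\mathbf Y$ acts as a $tK\times tK$ matrix over $\mathbb F(\mu)$.

Fix an irreducible factor of its characteristic polynomial, of degree $h$. Let $y$ be a root, put $E=\mathbb F(\mu,y)$, and let $\psi$ be an eigenvector over $E$ for $y$. By (5) and commutativity,

$$(1-y)(\mathbf I-\mathbf Z)\psi=(1-\mu)\psi.$$

Hence $y\ne1$, and $\mathbf Z\psi=z\psi$ for the element $z\in E$ determined by (13).

Let $v$ be a place of $E$ and put $\kappa=v(\mu)/K$. Write $v(\psi_k)$ for the least valuation of an entry of $\psi_k$. The sequence $v(\psi_k)-k\kappa$ is periodic. At an index where it is smallest, the eigenvector equations give

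$$v(y)\ge\min(b\kappa,n\kappa),\qquad v(z)\ge\min(b\kappa,n'\kappa).$$

If $\kappa<0$, then $v(1-y)\ge n\kappa$ and $v(1-z)\ge n'\kappa$. By (13) these two valuations sum to $K\kappa$, so equality holds in both. In summary,

$$v(y),v(z)\ge b\kappa\quad\text{if }\kappa\ge0,\qquad\quad v(y)=n\kappa\quad\text{if }\kappa<0.\tag{18}$$

**The differential.** Put $y_{-1}=z$, $y_0=y$ and $\mu_0=\mu$. For $0\le s<r$, define

$$\mu_{s+1}=\frac{y_s^N}{\mu_s},\qquad 1-y_{s+1}=\frac{1-\mu_{s+1}}{1-y_s}.\tag{19}$$

Case (i) below shows inductively that $y_s$ and $\mu_s$ have poles for $0\le s<r$, so the denominators are nonzero. We compute the residues of

$$\omega=y_r\,\frac{d\mu_r}{\mu_r}.$$

**Case (i): $v(\mu)<0$.** We have $N\lambda_s-(\lambda_{s-1}+\lambda_s)=\lambda_s+\lambda_{s+1}$, and $\lambda_0,\dots,\lambda_{r-1}$ are positive. Induction from (18) and (19) therefore gives

$$v(y_s)=\lambda_s\kappa\quad(0\le s<r),\qquad v(\mu_s)=(\lambda_{s-1}+\lambda_s)\kappa\quad(0\le s\le r).$$

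Since $\kappa<0$ and $\lambda_r<0<\lambda_{r-1}$,

$$v(1-y_r)\ge\min(0,e\kappa)-\lambda_{r-1}\kappa=\min(-\lambda_{r-1}\kappa,\ \lambda_r\kappa)>0.$$

Thus $y_r$ takes the value $1$ at $v$. The residue of $\omega$ is the image in $\mathbb F$ of the integer $v(\mu_r)=e\,v(\mu)/K$.

**Case (ii): $0\le v(\mu)\le Nv(y)$.** We prove by induction on $s\in[0:r]$ that

$$v(y_{s-1})\ge0\qquad\text{and}\qquad0\le v(\mu_s)\le Nv(y_s).\tag{20}$$

For $s=0$ this follows from (18). Assume it for some $s<r$. Then $0\le v(\mu_{s+1})\le Nv(y_s)$.

If $v(1-y_s)=0$, then $y_{s+1}=(\mu_{s+1}-y_s)/(1-y_s)$ has valuation at least $v(\mu_{s+1})/N$, as required.

If $v(1-y_s)>0$, then $y_s$, $\mu_s$ and $\mu_{s+1}$ all have valuation $0$. From (19) and $1-\mu_s=(1-y_{s-1})(1-y_s)$ we obtain

$$\mu_s(1-y_{s+1})=y_{s-1}+y_s+y_s^2+\dots+y_s^{N-1}.$$

Hence $v(y_{s+1})\ge0$, which completes the induction.

By (20) with $s=r$, either $v(\mu_r)=0$ or $v(y_r)\ge1$. In both cases $\omega$ is regular at $v$.

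**Case (iii): $v(\mu)\ge0$ and $v(\mu)>Nv(y)$.** By (18), both $v(\mu)$ and $v(y)$ are positive. The function $\mu_1$ has a pole of order

$$\varepsilon=v(\mu)-Nv(y)\le\Big(\frac Kb-N\Big)v(y)<\frac{v(y)}{f_r}.\tag{21}$$

We compare (19) with the same recursion started at $y=0$. In $\mathbb F(X)$, put $\hat y_0=0$ and $\hat y_1=\hat\mu_1=X$. Define the later terms by (19). The degree computation of Case (i) shows that, for $1\le s\le r$, the functions $\hat y_s$ and $\hat\mu_s$ have poles of orders $f_s$ and $f_{s-1}+f_s$ at $X=\infty$.

At every finite place of $\mathbb F(X)$, the new sequence satisfies (20) for $s=1$. The argument of Case (ii) shows that $\hat\omega=\hat y_r\,d\hat\mu_r/\hat\mu_r$ is regular there. Thus $\hat\omega=P(X)\,dX$ for a polynomial $P$. Now substitute $X=\mu_1$. Then $\hat\omega$ has residue zero at $v$, and $v(\hat y_r)=-f_r\varepsilon$.

Write $w\sim w'$ if $v(w/w'-1)\ge v(y)$. This relation respects products and quotients. If $v(w')<0$, then $w\sim w'$ is equivalent to $1-w\sim1-w'$.

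We start with $1-y_0\sim1-\hat y_0$ and $\mu_1=\hat\mu_1$. Suppose that $1-y_{s-1}\sim1-\hat y_{s-1}$ and $\mu_s\sim\hat\mu_s$ for some $s\in[1:r]$. Since $\hat\mu_s$ and $\hat y_s$ have poles at $v$, the recursion gives in turn

$$1-y_s\sim1-\hat y_s,\qquad y_s\sim\hat y_s,\qquad\text{and, if }s<r,\quad\mu_{s+1}\sim\hat\mu_{s+1}.$$

Hence $y_r\sim\hat y_r$ and $w=\mu_r/\hat\mu_r\sim1$. We have

$$\omega-\hat\omega=(y_r-\hat y_r)\frac{d\mu_r}{\mu_r}+\hat y_r\frac{dw}{w}.$$

Each term on the right has order at least $v(y)-f_r\varepsilon-1$, which is nonnegative by (21). So $\omega$ has residue zero at $v$.

**Conclusion.** The three cases cover all places of $E$. Only the poles of $\mu$ contribute residues, and their orders sum to $h$. By the residue theorem, $eh/K$ is an integer that vanishes in $\mathbb F$.

Add these integers over all irreducible factors of the characteristic polynomial, counted with multiplicity. Their degrees $h$ sum to $tK$, so $te=0$ in $\mathbb F$. ∎
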